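# When is there a best CFAR detector?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector has a constant false alarm rate (CFAR) if its null distribution is free of the nuisance parameters. We ask when one CFAR detector is optimal at all false alarm rates, as the likelihood ratio is for simple hypotheses. Under a mild non-atomicity assumption, we characterize the noise models in which this holds for every target. They are also exactly the models in which CFAR constrained cross-entropy minimization, the principle behind CFARnet, always recovers the CFAR constrained Bayes detector. With finitely many environments, these are the series-parallel models. Among continuous algebraic exponential families with many samples, they are the flat ones. In every model, some detector is within $1/e$ of the optimal detection probability at all false alarm rates, and this constant is sharp.

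## 1 Introduction

A detector is designed once, and its threshold is chosen later. For simple hypotheses this division costs nothing, because the likelihood ratio is optimal at every threshold. For the same reason, a classifier trained with cross-entropy also minimizes the probability of error.

Diskin, Beer, Okun and Wiesel [1] carry this approach to composite hypotheses. They require CFAR at every threshold, and define CLRT as the detector with the least probability of error under this constraint. Their network, CFARnet, is meant to approximate CLRT and is trained with cross-entropy. However, CLRT concerns one operating point, whereas cross-entropy averages over all of them. This raises the question of whether the optimal CFAR decisions at different operating points come from one detector.

The classical theory gives a sufficient condition. If the null has a complete sufficient statistic, conditioning on it reduces the problem to simple hypotheses [2]; see [3] for a related analysis in terms of Blackwell's order. Without completeness, the literature has concentrated on the existence of nontrivial similar or unbiased tests [4, 5].

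The closest work is by Zhang, Ramdas and Wang [6]. For a finite null and one fixed alternative, they study whether there is a greatest pivotal statistic in convex order, which corresponds to our best detector. They obtain one when there are two nulls whose likelihood ratios lie on the boundary of a convex set, and they give an iterative construction of an undominated one. He and Cheng [7] show that pivotality does not reduce the asymptotic growth rate of e-values for finite nulls. To our knowledge, neither the nulls that always admit a best detector nor the possible loss in other models has been determined.

Our contributions are as follows:

- We give necessary and sufficient conditions for every target to have a best CFAR detector. The same conditions decide whether cross-entropy always recovers CLRT.
- We classify these models completely for finitely many environments, and for continuous algebraic exponential families with many samples. The latter is a converse to the classical completeness condition.
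- We show that the worst-case price of using one detector for all thresholds is exactly $1/e$.
- We find the worst-case error of cross-entropy training, and show that the hinge loss always recovers CLRT.

Section 2 sets up the problem. Sections 3 and 4 state the results, Section 5 applies them to noise models from [1], and Section 6 discusses limitations. The proofs are in the appendix.

## 2 Problem formulation

We observe $x$ in a standard Borel space. Under $y=0$ its law is $P_z$, for an unknown environment $z\in\mathcal Z_0$. We assume that this family is dominated, and fix a countable mixture $\mu$ of its members that dominates it. We write $p_z=dP_z/d\mu$, and $\mathrm E$ denotes expectation under $\mu$.

Under $y=1$ the law of $x$ has a density $q$ with respect to $\mu$, which we call the **target**. In the Bayesian formulation this is the marginal over the unknown parameters. The prior probabilities are $\pi_0,\pi_1>0$.

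> **Running example.** As in [1], $x=A\mathbf 1+\sigma n\in\mathbb R^N$ with standard Gaussian noise $n$ and $N\ge2$. The null is $A=0$, and the environment is $\sigma$.

A **detector** $T(x,u)\in[-\infty,\infty]$ may use an independent uniform variable $u$. It is **CFAR** if its law is the same under all $P_z$. A **test** is a function $f(x)\in[0,1]$. It is **similar** if it lies in
$$V=\Big\{f\in L^\infty(\mu):\ \int f\,dP_z=\mathrm E f\ \text{ for all } z\Big\}.$$
Its false and true positive rates (FPR and TPR) are then $\mathrm Ef$ and $\mathrm E[qf]$.

A test is **based on** $T$ if it equals $\mathrm E[\phi(T)\mid x]$ for some $\phi$ with values in $[0,1]$. Tests based on a CFAR detector are similar, and every similar test defines a binary CFAR detector. Let $\beta(\alpha)$ be the largest TPR of a similar test with FPR $\alpha$. Let $\beta_T(\alpha)$ be the largest among those based on $T$.

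**Definition 1.** A CFAR detector $T$ is *best* if $\beta_T(\alpha)=\beta(\alpha)$ for all $\alpha\in[0,1]$.

CLRT minimizes
$$\mathrm{Err}(f)=\pi_0\mathrm Ef+\pi_1(1-\mathrm E[qf])$$
over similar tests. We denote the minimum by $\mathrm{Err}^*$, and say that $T$ *solves CLRT* if a test based on $T$ attains it.

**Definition 2.** An *ideal CFARnet* is a minimizer of the expected cross-entropy $\log(1+e^{-(2y-1)T})$ over all CFAR detectors.

This is the problem of [1] with unlimited data, an unrestricted architecture and an exact constraint. Any function of a CFAR detector is CFAR. Hence an ideal CFARnet minimizes the conditional entropy $H(y\mid T)$ and equals its own posterior log-odds. In particular, its optimal threshold is zero.

## 3 Model based detectors

### 3.1 The characterization

Let $\mathcal L$ be the closed linear span of the $p_z$ in $L^1(\mu)$. The **hull** $\mathcal M$ is the set of probability densities in $\mathcal L$. A CFAR detector has the same law throughout $\mathcal M$. We will use the following non-atomicity assumption, akin to that of [6].

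**(A1)** There are a sufficient statistic $s(x)$ for the null and a statistic $w(x)$ that, under $\mu$, is uniform on $[0,1]$ and independent of $s$.

It holds whenever the conditional laws of $x$ given $s$ have no atoms.

**Theorem 1.** *Under (A1), the following are equivalent.*

1. *Every target has a best CFAR detector.*
2. *For every target and prior, some ideal CFARnet solves CLRT.*
3. *Every test whose worst-case FPR over $\mathcal M$ is at most $\alpha\in[0,1]$ lies below a similar test with FPR $\alpha$.*
4. *(Truncation.) For every $f\in V$ with $\mathrm Ef>0$, there is $g\in V$ with $0\le g\le f_+$ and $\mathrm Eg=\mathrm Ef$.*
5. *For every $p\in\mathcal L$ with $\mathrm Ep=1$, there is $p'\in\mathcal M$ with $p'\le p_+$.*

*If they hold, every ideal CFARnet is best. If they fail, the targets with a best detector form a closed, nowhere dense set in total variation. Without (A1), conditions 3–5 remain equivalent and imply 1 and 2.*

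Condition 3 says that CFAR costs nothing compared with a worst-case false alarm constraint over the hull. It refers to one level at a time, yet it decides whether all levels can be served together.

A boundedly complete sufficient statistic $s$ gives truncation. Indeed, $f\in V$ then means $\mathrm E[f\mid s]=\mathrm Ef$, and we can take
$$g=f_+\,\frac{\mathrm Ef}{\mathrm E[f_+\mid s]}.\tag{1}$$

> **Running example.** If $\sigma$ ranges over an interval, $\|x\|^2$ is complete and sufficient. Every target has a best CFAR detector, and cross-entropy finds it.

### 3.2 Finitely many environments

Completeness is not necessary, since one may first condition on an ancillary event. With finitely many environments, repeating these two kinds of conditioning is the only possibility.

Let $\mathcal M_1,\mathcal M_2$ be sets of laws that live on disjoint events, and consider the mixtures $aP_1+(1-a)P_2$ with $P_i\in\mathcal M_i$. If $a\in(0,1)$ is fixed, we call this set a **known split**. If $a$ ranges over $[0,1]$, we call it a **free split**. A set of laws is **series-parallel** if it is built from single laws by finitely many splits.

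**Theorem 2.** *With $L<\infty$ environments, truncation holds if and only if $\mathcal M$ is series-parallel. In that case the likelihood vector $(p_z(x))_z$ takes at most $2L-1$ values almost surely.*

The name comes from networks. Similar functions behave like flows, free splits like series connections, and known splits like parallel ones. Series-parallel networks are those in which current directions do not depend on the resistances [8], and in which greedy minimum cost flows are optimal [9]. Theorem 2 assumes no network and allows any sample space. Its combinatorial core is close to the theory of series-parallel matroids [10], but we give a direct proof.

> **Running example.** If $\sigma$ takes finitely many values, at least two, the likelihood vector is continuous and nonconstant. A generic target then has no best CFAR detector.

### 3.3 Exponential families

Let $x_1,\dots,x_N$ be i.i.d. from a minimal exponential family with densities $\exp(\theta\cdot t(x)-\Lambda(\theta))$ and open natural parameter space $\Theta\subset\mathbb R^d$. The null is $\theta\in\Theta_0$. We assume:

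**(A2)** $\Theta_0\subset\Theta$ is a connected, semialgebraic, smooth submanifold.

**(A3)** For all large $N$, the mean $s=N^{-1}\sum_i t(x_i)$ has a Lebesgue density that is positive and continuous on $\Omega=\nabla\Lambda(\Theta)$.

**Theorem 3.** *Assume (A2) and (A3). If $\Theta_0$ is open in an affine subspace, truncation holds for every $N$. Otherwise, for all large $N$, (A1) holds and all five conditions of Theorem 1 fail.*

For Gaussian noise, (A3) holds by the Wishart density. Consider a zero-mean covariance model that satisfies (A2). With many samples, it has a best CFAR detector for every target exactly when its *inverse* covariances fill an open part of an affine space.

### 3.4 The price of one detector

**Theorem 4.** *For every null and target, there is a CFAR detector whose threshold tests have TPR at least $\beta(\alpha)-1/e$ at every FPR $\alpha$. For every $c<1/e$, there is a problem with finitely many outcomes and environments in which every CFAR detector satisfies*
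$$\sup_\alpha\,[\beta(\alpha)-\beta_T(\alpha)]>c.$$

The detector mixes optimal tests, with the weights used for minimax regret pricing in [11]. The extremal problem fuses binary sensors with known false alarm rates and unknown dependence. Its geometry also appears in the study of incompatible measurements [12].

## 4 Learned detectors

Theorem 1 determines when cross-entropy always recovers CLRT. The next result measures how far it can miss. Let $H_2$ be the binary entropy in bits.

**Theorem 5.**

*(a) In every model, the hinge risk has a minimizer among CFAR detectors. Every minimizer, thresholded at zero, solves CLRT.*

*(b) Every ideal CFARnet, thresholded at zero, has error at most $\frac12H_2(\mathrm{Err}^*)$. For each value of $\mathrm{Err}^*\in(0,\frac12)$, this bound is approached in problems with equal priors and six outcomes.*

For example, when CLRT errs with probability $0.01$, the ideal CFARnet can err with probability $0.04$. The worst-case ratio is unbounded as $\mathrm{Err}^*\to0$. Thus the approximation of CLRT suggested in [1] depends on the choice of loss, even in the ideal limit.

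A parallel distinction between losses is known for the joint design of quantizers and classifiers [13]. The upper bound in (b) combines the inequalities of Fano and of Hellman and Raviv [14]. What is new here is its sharpness under the CFAR constraint.

## 5 Examples

### 5.1 Locally correlated noise

The second experiment in [1] uses one Gaussian vector in $\mathbb R^n$ with covariance $\Sigma_{ij}=a^{|i-j|}$, where $a\in[0,0.9]$ is unknown. No large sample assumption is needed for this model.

**Proposition 1.** *For every $n\ge3$, this model satisfies (A1), and all five conditions of Theorem 1 fail.*

### 5.2 Secondary data

In the third experiment of [1], the primary and secondary vectors are i.i.d. Gaussian under the null, with unrestricted covariance. This null is flat, so the ideal CFARnet is best for every target.

Now suppose the covariance is known to be Toeplitz, in dimension at least three. If its inverses formed a flat family, the expansion $(I+\epsilon S)^{-1}=I-\epsilon S+\epsilon^2S^2-\cdots$ would force $S^2$ to be Toeplitz for every symmetric Toeplitz $S$. This is false for the adjacency matrix of a path. By Theorem 3, with enough secondary data a generic target has no best detector.

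| Gaussian noise model | Best detector for every target |
|---|---|
| White, level in an interval | Yes |
| White, finitely many levels (at least two) | No |
| Covariance $a^{\lvert i-j\rvert}$, $n\ge3$ | No |
| Unrestricted covariance | Yes |
| Toeplitz covariance, dimension $\ge3$, many samples | No |

## 6 Discussion and future work

Under a CFAR constraint, optimality at one threshold and optimality at all thresholds are different goals. They always agree only in the special models characterized above. Elsewhere, the hinge loss is the appropriate choice for a single operating point.

The results have limitations. Our negative statements allow arbitrary targets, and a particular target, such as a constant signal with a Gaussian amplitude, may still have a best detector. They therefore do not conflict with the weak-signal asymptotics of [1]. The extremal problems for Theorem 4 use a growing number of environments, and the sharp constant for a fixed number remains open. Finally, we have not analyzed finite penalty weights or finite networks.

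## Appendix

### A.1 Nested tests

The similar tests form a weak\* compact convex set, so the maxima defining $\beta$ are attained. The function $\beta$ is concave, nondecreasing and continuous, with $\beta(0)=0$ and $\beta(1)=1$.

A **chain** is a family of similar tests $f_\alpha$, increasing in $\alpha$, with $\mathrm Ef_\alpha=\alpha$. If $T$ is CFAR, the Neyman–Pearson tests based on $T$ form a chain with TPRs $\beta_T(\alpha)$. The converse is as follows.

**Lemma 1.** *Let $r$ be continuous on $[0,1]$. Suppose that for every finite set of levels and every $\epsilon>0$, some chain on these levels has $\mathrm E[qf_\alpha]\ge r(\alpha)-\epsilon$. Then some CFAR detector has threshold tests with TPR at least $r(\alpha)$ at every FPR $\alpha$.*

*Proof.* Weak\* compactness and Tychonoff's theorem give a chain on all rational levels with $\mathrm E[qf_\alpha]\ge r(\alpha)$. Choose pointwise increasing versions with $f_1=1$, and set $U=\inf\{\alpha:u\le f_\alpha(x)\}$. For rational $\alpha<\alpha'$,
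$$\{u\le f_\alpha\}\subset\{U\le\alpha\}\subset\{u\le f_{\alpha'}\}.$$
Thus $U$ is uniform under every null. The detector $T=-U$ has the required TPR at rational levels, and at all levels by continuity. ∎

### A.2 Proof of Theorem 1

We have $1\in\mathcal L$, and $\mathrm E[pf]=\mathrm Ep\,\mathrm Ef$ for $p\in\mathcal L$ and $f\in V$. The annihilator of $\mathcal L$ is $\{f\in V:\mathrm Ef=0\}$.

**3 ⇒ 4.** Scale $f$ so that $f\le1$, and let $m=\mathrm Ef$. The test $1-f_+$ lies below $1-f$, so its FPR is at most $1-m$ on $\mathcal M$. It therefore lies below a similar test $\psi$ with FPR $1-m$. Take $g=1-\psi$.

**4 ⇒ 5.** The set $K=\{k:0\le k\le p_+,\ \mathrm Ek=1\}$ is nonempty, convex and weakly compact in $L^1$. Suppose it misses $\mathcal L$. Separation gives $f\in V$ with $\mathrm Ef=0$ and $\mathrm E[kf]<0$ for all $k\in K$.

Choose $c$ and $\tau\in[0,1]$ so that $k=p_+(1_{f>c}+\tau1_{f=c})$ belongs to $K$. Then
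$$c+\mathrm E[p_+(f-c)_+]=\mathrm E[kf]<0.$$
In particular $c<0$. Truncating $f-c$ gives $g\in V$ with
$$-c=\mathrm E[pg]\le\mathrm E[p_+(f-c)_+]<-c,$$
a contradiction.

**5 ⇒ 3.** Let $f$ be the given test and $k=1-f$. Apply the minimax theorem to $\mathrm E[pg]$, with $g$ in the weak\* compact set $\{0\le g\le k\}$ and $p$ in $\{p\in\mathcal L:\mathrm Ep=1\}$. The infimum over $p$ is $\mathrm Eg$ if $g\in V$, and $-\infty$ otherwise. Hence
$$\max\{\mathrm Eg:g\in V,\ 0\le g\le k\}=\inf_p\mathrm E[p_+k]\ge\inf_{p'\in\mathcal M}\mathrm E[p'k]\ge1-\alpha.$$
Scale a maximizer down to mean $1-\alpha$, and take $1-g$.

**4 ⇒ 1.** Let $f,f'$ be optimal similar tests at levels $\alpha<\alpha'$, and let $g$ be a truncation of $f'-f$. Then $f+g\le\max(f,f')$ and $f'-g\ge\min(f,f')$. These are similar tests at levels $\alpha'$ and $\alpha$. Their TPRs sum to $\beta(\alpha')+\beta(\alpha)$, so both are optimal.

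Thus any optimal test lies below an optimal test at any higher level. Iterate, and apply Lemma 1 with $r=\beta$.

**1 ⇒ 2.** Let $\eta=\Pr(y=1\mid T)$. Direct integration gives
$$-\eta\log\eta-(1-\eta)\log(1-\eta)=\int_0^1\frac{\min\{(1-c)\eta,\ c(1-\eta)\}}{c(1-c)}\,dc.$$
The expectation of the numerator is the least value of $c\pi_0\mathrm{FPR}+(1-c)\pi_1(1-\mathrm{TPR})$ over tests based on $T$. A best detector minimizes this for every $c$. Its posterior log-odds is therefore an ideal CFARnet, and the case $c=\frac12$ shows that it solves CLRT.

Any other minimizer has the same weighted risks for almost every $c$, hence for all $c$ by continuity. These risks determine the concave function $\beta_T$, so that minimizer is also best.

**A reduction.** From now on we use (A1). Each $p_z$ is a function of $s$, so $f\in V$ if and only if $\mathrm E[f\mid s]\in V$. If $\bar g$ is a truncation of $\mathrm E[f\mid s]$, then
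$$f_+\,\mathrm E[\bar g\mid s]\,/\,\mathrm E[f_+\mid s]$$
is a truncation of $f$, with $0/0=0$. It thus suffices to truncate functions $d=d(s)\in V$ with $|d|\le\frac12$ and $m=\mathrm Ed>0$.

**2 ⇒ 4.** Fix such a $d$ and define
$$A=\{w<\tfrac12\},\qquad C=\{w<\tfrac12+d_+\},\qquad D=\{w<\tfrac12+d\}.$$
The tests $1_A$ and $1_D$ are similar, with FPRs $\frac12$ and $\frac12+m$, and $A,D\subset C$. Put $k_\epsilon=1_C+\epsilon1_A$. For a CFAR detector $T$, write $t=\mathrm E[k_\epsilon\mid T]$, and let
$$J(\epsilon)=\sup_T\mathrm Et^2.$$
For each $T$, the quantity $\mathrm Et^2$ is a convex quadratic in $\epsilon$ with derivative $2\mathrm E[t1_A]$. So $J$ is convex. Fix $\epsilon\in(0,1)$ at which it is differentiable. The inequality $J(\epsilon+\delta)\ge\mathrm Et^2+2\delta\,\mathrm E[t1_A]$, valid for all $\delta$, shows that along any sequence of detectors,
$$\mathrm Et^2\to J(\epsilon)\quad\Longrightarrow\quad2\mathrm E[t1_A]\to J'(\epsilon).\tag{2}$$

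Given $\lambda\in(0,2)$ and small $b>0$, choose the target and prior so that
$$\pi_1q/\pi_0=1+b(k_\epsilon-\lambda).$$
CLRT then maximizes $\mathrm E[(k_\epsilon-\lambda)f]$, whatever the value of $b$. The posterior odds given $T$ are $1+b(t-\lambda)$. Therefore, in nats,
$$H(y\mid T)=\pi_0\,\mathrm E\,\Psi\big(1+b(t-\lambda)\big),\qquad\Psi(o)=(1+o)\log(1+o)-o\log o.$$
Since $\Psi''(1)=-\frac12$ and $\mathrm Et$ does not depend on $T$,
$$H(y\mid T)/\pi_0=\text{const}-\tfrac14b^2\,\mathrm Et^2+O(b^3),$$
uniformly in $T$. Let $T_b$ be the ideal CFARnet supplied by condition 2, with corresponding $t_b$. Then $\mathrm Et_b^2\to J(\epsilon)$ as $b\to0$, so (2) applies for each $\lambda$.

First take $\lambda=1+\epsilon/2$. The unique solution of CLRT is $1_A$. Hence $1_A$ is almost surely a function of $T_b$, and $t_b=1+\epsilon$ on $A$. By (2), $J'(\epsilon)=1+\epsilon$.

Next take $\lambda=1-\sqrt\epsilon$. As $t_b\le1+\epsilon$, (2) now shows that $t_b\to1+\epsilon$ in probability on $A$. A test based on $T_b$ that solves CLRT must declare a target whenever $t_b>\lambda$. A weak\* cluster point of these tests is therefore a solution of the form $1_A+g$, with $g\in V$ and $0\le g\le1_{A^c}$. Comparing it with $1_D$ gives
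$$\sqrt\epsilon\,(\mathrm Eg-m)+\epsilon/2\ \ge\ \mathrm E[g1_{C^c}]\ \ge\ 0.$$
Let $\epsilon\to0$ through points of differentiability. A weak\* cluster point satisfies $g\in V$, $0\le g\le1_{C\setminus A}$ and $\mathrm Eg\ge m$. Then $\mathrm E[g\mid s]\le d_+$, and scaling it down gives a truncation of $d$.

**Nowhere density.** Every TPR is Lipschitz in $q\in L^1$, uniformly over tests. By Lemma 1, the targets with a best detector form a closed set.

Suppose that $d$ as above has no truncation. Fix a bounded target $q_0\le K$ and a small $\rho>0$. Redefine $A,C,D$ with $w/\rho$ in place of $w$. Let $q$ be proportional to $K+1+\epsilon$ on $A$, to $K+1$ on $C\setminus A$, and to $q_0$ elsewhere. For $\epsilon\le1$, this target is arbitrarily close to $q_0$ when $\rho$ is small.

The unique optimal test at level $\rho/2$ is $1_A$. If a best detector exists, some optimal test at level $\rho(\frac12+m)$ therefore has the form $1_A+g$, with $g\in V$, $0\le g\le1_{A^c}$ and $\mathrm Eg=\rho m$. Comparison with $1_D$ gives $\mathrm E[g1_{C^c}]\le\epsilon\rho/2$.

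If this happened along a sequence $\epsilon\to0$, a cluster point $g$ would yield the truncation $\mathrm E[g\mid s]/\rho$ of $d$. So there is no best detector for small $\epsilon$. Bounded targets are dense, which completes the proof. ∎

### A.3 Proof of Theorem 2

**Sufficiency.** The space $V$ consists of the bounded functions with constant mean on $\mathcal M$. We use induction on the splits. A single law has truncation by (1) with constant $s$.

For a free split, $f\in V$ means that both restrictions have constant means and that these means agree. Truncate both restrictions.

For a known split, the two constant means may differ. Truncate each restriction with positive mean, and replace any other by zero. The total mean does not decrease, so we can scale down.

**Necessity.** We prove the claim for any finite-dimensional space $\mathcal L\ni1$, with
$$V=\{f:\mathrm E[pf]=\mathrm Ep\,\mathrm Ef\text{ for all }p\in\mathcal L\},$$
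by induction on its dimension, again denoted by $L$. The case $L=1$ is immediate.

Arrange a basis of $\mathcal L$ as a vector $v(x)\in\mathbb R^L$, and set $b=\mathrm Ev$. A linear functional $\ell$ satisfies $\ell(v)=1$ almost surely. Moreover, $f\in V$ has mean $m$ exactly when $\mathrm E[fv]=mb$.

*Step 1: recognizing a split.* Partition the sample space into events $B_1,B_2$ of positive probability. Let $W_i$ be the span of the essential values of $v$ on $B_i$. Two linear functionals on $W_1,W_2$ have a common extension exactly when they agree on $W_1\cap W_2$.

If $W_1\cap W_2=\{0\}$, the two restrictions of $p\in\mathcal L$ can be chosen independently, so $\mathcal M$ is a free split.

If $W_1\cap W_2=\mathbb Rb$, each $\mathrm E[v\mid B_i]$ lies in this intersection, because $b$ is a convex combination of the two. Applying $\ell$ shows that both equal $b$. The only compatibility condition is then $\mathrm E[p\mid B_1]=\mathrm E[p\mid B_2]$, so $\mathcal M$ is a known split.

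In both cases the pieces inherit truncation. Given a similar function of mean $m>0$ on one piece, extend it by $m$ in the free case and by $0$ in the known case. Truncate the extension and restrict it to the piece.

If $\{v=b\}$ has positive probability, we remove it by a known split. We may thus assume $v\ne b$ almost surely. Let $X$ be the support of the law of $v$, with $b$ removed. It spans $\mathbb R^L$.

*Step 2: a geometric property.* We claim:

> (G) If $b$ is a linear combination of linearly independent points of $X$, its coefficients are nonnegative.

Extend the points to a basis $v_1,\dots,v_L$ from $X$, and suppose the coefficient of $v_1$ is negative. Take small disjoint balls $O_i$ around the $v_i$. The conditional means of $v$ on these balls still form a basis, in which $b$ has a negative first coefficient.

Hence some $f\in V$ of mean one is constant on each event $\{v\in O_i\}$, zero elsewhere, and negative on the first. Its truncation $g$ expresses $b=\mathrm E[gv]$ as an average of points in $O_2\cup\dots\cup O_L$. As the balls shrink, the $v_1$-coordinate of such an average tends to zero. This contradiction proves (G).

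*Step 3: circuits.* By (G), $b=\sum_{i\in I}a_i$, where $I\subset X$ is linearly independent and $a_i$ is a positive multiple of the point $i$. We have $|I|\ge2$, since $X\cap\mathbb Rb=\emptyset$. For $A\subset I$, write $b_A=\sum_{i\in A}a_i$.

A *relation* is a finitely supported function $c$ on $X\setminus I$ such that
$$\pi(c):=\sum_hc_hh\in\operatorname{span}I.$$
A *circuit* is a nonzero relation of minimal support. It is *attached* if $\pi(c)\ne0$.

We claim that an attached circuit can be scaled so that $c\ge0$ and $\pi(c)=b_A$ for a nonempty set $A$, called its *label*. Write $\pi(c)=\sum_i\gamma_ia_i$ and take any $j$ with $\gamma_j\ne0$. By minimality, $\operatorname{supp}c\cup(I\setminus\{j\})$ is independent. Applying (G) to
$$b=\pi(c)/\gamma_j+\sum_{i\ne j}(1-\gamma_i/\gamma_j)a_i$$
gives $c/\gamma_j\ge0$ and $\gamma_i/\gamma_j\le1$. This holds for every such $j$. Hence all nonzero $\gamma_j$ have the same sign and are equal, as claimed.

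*Step 4: components.* Choose $J\subset X\setminus I$ so that $I\cup J$ is a basis. Each remaining point $h$ has a circuit $c^h$ supported on $J\cup\{h\}$, unique up to scale. Form a bipartite graph on $X\setminus I$ by joining $h$ to $j\in J$ when $c^h_j\ne0$. We claim that all attached $c^h$ in a connected component have the same label.

Otherwise, among all choices of $J$, take a shortest path
$$h_0,j_1,h_1,\dots,j_r,h_r$$
whose ends are attached and have different labels. It has no chords, and its intermediate circuits are unattached. Exchange $j_1$ for $h_1$ in $J$. The new circuit of $h_0$ is
$$c=c^{h_0}/c^{h_0}_{j_1}-c^{h_1}/c^{h_1}_{j_1}.$$

If $r=1$, Step 3 applied to the two old circuits shows that $c$ has opposite signs at $h_0$ and $h_1$. It is attached because the labels differ. This contradicts Step 3.

If $r\ge2$, then $c$ has the old label of $h_0$ and is nonzero at $j_2$. The circuits of $h_2,\dots,h_r$ are unchanged. This gives a shorter path, again a contradiction.

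Each component $Y$ therefore has a label $A(Y)$, which we take to be empty if none of its $c^h$ is attached. It satisfies
$$\operatorname{span}Y=\operatorname{span}(Y\cap J)\oplus\mathbb Rb_{A(Y)}.\tag{3}$$

*Step 5: labels do not cross.* Suppose two components have intersecting labels $A,A'$, and there are $i\in A\setminus A'$ and $i'\in A'\setminus A$. Take attached circuits $c=c^h$ and $c'=c^{h'}$ from these components, scaled as in Step 3.

The set $\operatorname{supp}c\cup\operatorname{supp}c'\cup(I\setminus\{i,i'\})$ is independent. Indeed, a dependence gives a relation $\tau c+\tau'c'$ whose image has zero coordinates at $i$ and $i'$, which forces $\tau=\tau'=0$. But
$$b=\pi(c)+\pi(c')+\sum_{k\ne i,i'}\big(1-1_A(k)-1_{A'}(k)\big)a_k$$
has negative coefficients on $A\cap A'$, contrary to (G). Thus any two labels are nested or disjoint.

*Step 6: the split.* If some component $Y$ has label $I$, set $X_1=Y$ and $X_2=X\setminus Y$. By (3), their spans meet in $\mathbb Rb$. Both have dimension at least two, and hence less than $L$.

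Otherwise, let $A$ be a maximal nonempty label, or a singleton of $I$ if all labels are empty. Let $X_1$ consist of $A$ and the components with nonempty labels contained in $A$. Put $X_2=X\setminus X_1$. By Step 5 and (3), their spans are complementary and nonzero.

In either case $X_1=X\setminus\operatorname{span}X_2$, and symmetrically for $X_2$. Each $X_i$ is thus a nonempty, relatively open part of the support. The events $B_i=\{v\in X_i\}$ have positive probability and essential spans $\operatorname{span}X_i$. Step 1 and induction show that $\mathcal M$ is series-parallel.

Finally, the same induction shows that $v$ has at most $2L-2$ values other than $b$. For a free split, $L_1+L_2=L$ and the count is at most $(2L_1-1)+(2L_2-1)$. For a known split, $L_1+L_2=L+1$ and it is at most $(2L_1-2)+(2L_2-2)$. ∎

### A.4 Proofs of Theorem 3 and Proposition 1

Let $R$ be a polynomial with highest-degree part $R_m$. A hyperplane is *characteristic* if its normal $\xi$ satisfies $R_m(\xi)=0$. We use the following form of Holmgren's theorem [15, Theorem 8.6.8].

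> Let $O_1\subset O_2$ be open convex sets, and suppose every characteristic hyperplane that meets $O_2$ also meets $O_1$. Then a distribution solution of $R(\nabla)F=0$ in $O_2$ that vanishes in $O_1$ vanishes in $O_2$.

The link between polynomial nulls and differential operators goes back to Wijsman [4].

**Proof of Theorem 3.** A flat null has a complete sufficient statistic [2], so (1) applies. Assume that $\Theta_0$ is not flat. For large $N$, the sums of $t$ over two halves of the sample have a joint density. The conditional law given $s$ therefore has no atoms, and (A1) holds. We show that condition 5 fails.

Let $k=\dim\Theta_0$. Let $\Gamma\subset\mathbb C^d$ be the common zero set of the highest-degree parts of all polynomials vanishing on $\Theta_0$. The Zariski closure of a semialgebraic set has the same dimension as the set [16, Section 2.8]. Passing to highest-degree parts preserves the Hilbert function. Hence $\dim\Gamma=k$.

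If every tangent space of $\Theta_0$ lay in $\Gamma$, its complexification would be one of the finitely many components of $\Gamma$. By connectedness the tangent space would be constant, and $\Theta_0$ would be flat. So there are $\theta_0\in\Theta_0$, a unit tangent vector $n$ at $\theta_0$, and a polynomial $R$ vanishing on $\Theta_0$ with $R_m(n)\ne0$.

Every $p\in\mathcal L$ is a function of $s$. Let $F$ be the density of $p\mu$ with respect to the carrier measure of the family. For $p=p_\theta$, we have $F=e^{N\theta\cdot s-N\Lambda(\theta)}$, which solves
$$R(\nabla/N)F=0.\tag{4}$$
By (A3), convergence in $L^1(\mu)$ implies local $L^1$ convergence of $F$ in $\Omega$. Thus (4) holds in $\Omega$ for every $p\in\mathcal L$. Its characteristic hyperplanes do not depend on $N$.

Put $s_0=\nabla\Lambda(\theta_0)$ and fix a ball $B(s_0,r)\subset\Omega$. There is $\kappa\in(0,1)$ such that, for all unit $n'$ near $n$, every unit characteristic normal has a component of length at least $\kappa$ orthogonal to $n'$. Set $\delta=\kappa r/8$.

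Choose $\theta_1\in\Theta_0$ near $\theta_0$, with $n'=(\theta_1-\theta_0)/\|\theta_1-\theta_0\|$ near $n$. The function $p=2p_{\theta_0}-p_{\theta_1}$ has mean one. It is negative when
$$n'\cdot(s-s_0)>\frac{\Lambda(\theta_1)-\Lambda(\theta_0)-(\theta_1-\theta_0)\cdot s_0+(\log2)/N}{\|\theta_1-\theta_0\|}.$$
Fix $\theta_1$ close enough that the right side is below $\delta$ for all large $N$.

Suppose $p'\in\mathcal M$ and $p'\le p_+$. The corresponding solution $F$ vanishes on
$$O_1=\{s_0+\tau n'+\zeta:\ \delta<\tau<2\delta,\ \zeta\perp n',\ \|\zeta\|<r/2\}.$$
Let $O_2\subset B(s_0,r)$ be the convex hull of $O_1\cup B(s_0,2\delta)$. This union is connected, so any hyperplane that meets $O_2$ meets the union.

A characteristic hyperplane that meets $B(s_0,2\delta)$ contains a point with $\tau=3\delta/2$ and $\|\zeta\|\le7\delta/(2\kappa)<r/2$. It therefore meets $O_1$. Holmgren's theorem gives $F=0$ on $B(s_0,2\delta)$. Since $p'\le2p_{\theta_0}$,
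$$1=\mathrm Ep'\le2P_{\theta_0}(\|s-s_0\|\ge2\delta).$$
By the law of large numbers, this is false for all large $N$. ∎

**Proof of Proposition 1.** Put
$$s_1=\tfrac18\sum_i(x_{i+1}-x_i)^2,\qquad s_2=\tfrac18\sum_i(x_{i+1}+x_i)^2,\qquad\vartheta=\frac{1+a}{1-a}.$$
With respect to the carrier $(2\pi)^{-n/2}e^{-(x_1^2+x_n^2)/4}dx$, the null densities are
$$F_a=(1-a^2)^{-(n-1)/2}\exp(-\vartheta s_1-s_2/\vartheta).$$
They solve $\partial_1\partial_2F=F$.

For each $\rho>0$, the quadratic form $s_1-\rho s_2$ is indefinite, as one sees from constant and alternating vectors. Consequently, every point of the open quadrant is the image of a point where $x\mapsto(s_1,s_2)$ is a submersion. The critical points form a null set. The image of the carrier thus has a density that is locally bounded below on the quadrant. For $n\ge3$, the coarea formula also gives (A1). As before, every element of $\mathcal L$ yields a solution of the equation on the quadrant.

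Take $p=(1+\tau)p_0-\tau p_{1/2}$, where the subscripts are values of $a$. Since $F_{1/2}(0)>F_0(0)$, for large $\tau$ this function is negative on
$$\{2s_1-\tfrac23s_2<c\}$$
with some $c>0$. The characteristic lines are horizontal and vertical. Each one that meets the quadrant meets this region inside the quadrant. By Holmgren's theorem, any $p'\in\mathcal L$ with $0\le p'\le p_+$ is zero. Condition 5 fails. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Take a grid $1/e=b_0<\dots<b_k=1$ of mesh at most $\epsilon$. Let $\alpha_j$ be the smallest level with $\beta(\alpha_j)=b_j$, and let $\phi_j$ be an optimal test there. The weights $\omega_j=(b_j-b_{j-1})/b_j$ satisfy
$$\sum_j\omega_j\le\int_{1/e}^1\frac{db}b=1.$$
Thus $f^j=\sum_{i=1}^j\omega_i\phi_i$ is an increasing sequence of similar tests. The FPR of $f^j$ is at most $\alpha_j$, and its TPR is $b_j-1/e$.

Add the tests $0$ and $1$ and interpolate linearly. The resulting chain lies above $f^j$ at every level $\alpha\ge\alpha_j$. Its TPR is therefore at least $\beta(\alpha)-1/e-\epsilon$ at every level. Apply Lemma 1.

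**Sensor models.** Suppose the null consists of all laws on a finite product space with given positive marginals. It is a polytope, so its finitely many vertices can serve as the environments. It contains the strictly positive product law. Its span is therefore the set of signed measures whose marginals are a common multiple of the given ones. Hence $V$ consists exactly of the sums of functions of single coordinates.

**Lower bound.** Let $k\ge2$ and $\eta=k^{-2}$. Take the sensor model on $\{0,1\}^k$ with $\Pr(x_j=1)=\alpha_j=\eta^{k+1-j}$. Under the target, let the coordinates be independent with means $b_j=j/k$. The test $x_j$ shows that $\beta(\alpha_j)\ge b_j$.

Given a CFAR detector $T$, write its optimal chain at the levels $\alpha_1,\dots,\alpha_k$ as
$$f_i=c_i+\sum_ju_{ij}x_j.$$
Add $f_0=0$ and $f_{k+1}=1$, and put
$$\omega_j=\tfrac12\sum_{i=1}^{k+1}|u_{ij}-u_{i-1,j}|.$$
Then $u_{ij}\le\omega_j$. A nonnegative affine function on the cube has uniform average at least half the sum of its absolute slopes. Applying this to the increments $f_i-f_{i-1}$, which sum to one, gives $\sum_j\omega_j\le1$.

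The product null gives the origin probability at least $\frac12$, and the $j$th unit vector probability at least $\alpha_j/2$. As $f_i\ge0$ has FPR $\alpha_i$, we obtain $0\le c_i\le2\eta$, and $u_{ij}\le2\eta$ for $j>i$. Hence
$$\beta_T(\alpha_i)\le S_i+2k\eta,\qquad S_i=\sum_{j\le i}\omega_jb_j.$$

Let $\delta=\sup_\alpha[\beta(\alpha)-\beta_T(\alpha)]+2/k$, so that $S_i\ge(b_i-\delta)_+$. We may assume $\delta\le1$. Summation by parts shows that $\sum_j\omega_j=\sum_j(S_j-S_{j-1})/b_j$ is increasing in each $S_j$. With $b_0=0$,
$$1\ge\sum_j\frac{(b_j-\delta)_+-(b_{j-1}-\delta)_+}{b_j}\ge\int_\delta^1\frac{db}{b+1/k}.$$
This gives $\delta\ge1/e-1/k$. Every CFAR detector thus loses at least $1/e-3/k$ at some level. ∎

### A.6 Proof of Theorem 5

**(a)** Clipping $T$ to $[-1,1]$ does not increase its hinge risk. The risk of the clipped detector equals
$$\int_{-1}^1\mathrm{Err}(1_{T\ge\gamma})\,d\gamma\ \ge\ 2\,\mathrm{Err}^*.$$
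A solution of CLRT, coded as $\pm1$, attains equality. For any minimizer, the integrand therefore equals $\mathrm{Err}^*$ almost everywhere. By left continuity it does so at $\gamma=0$.

**(b)** We measure entropy in bits. Let $\hat y$ be a CLRT decision and $T$ an ideal CFARnet. Since $\hat y$ is CFAR, optimality and Fano's inequality give
$$H(y\mid T)\le H(y\mid\hat y)\le H_2(\mathrm{Err}^*).$$
The inequality $\min(\eta,1-\eta)\le\frac12H_2(\eta)$ of [14] then gives the upper bound.

For sharpness, take equal priors and two sensors. The first reports $y$, flipped with probability $\delta\in(0,\frac12)$. The second is erased with probability $\epsilon$, and otherwise reports $y$, flipped with probability $\rho$. Under the null their dependence is unknown, and under the target they are independent. Since $H_2(\delta)>2\delta$, we can choose $\epsilon>2\delta$ arbitrarily close to $H_2(\delta)$, and then $\rho>0$ so small that
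$$H(y\mid x_2)=\epsilon+(1-\epsilon)H_2(\rho)<H_2(\delta)=H(y\mid x_1).$$

Let $T$ be CFAR. By the description of $V$ in A.5, the densities of its six conditional laws, with respect to their sum, have the form
$$\kappa(t\mid x)=\kappa_1(t,x_1)+\kappa_2(t,x_2).$$
Normalize so that $\min_{x_1}\kappa_1(t,x_1)=0$, which makes both terms nonnegative. Their integrals over $t$ sum to one for every $(x_1,x_2)$, so they are constants $\omega$ and $1-\omega$.

Thus $T$ consults the first sensor with probability $\omega$ and the second otherwise. Revealing the chosen sensor and its output can only reduce the error and the entropy. The second sensor has error at least $\epsilon/2>\delta$, so $\mathrm{Err}^*=\delta$. Also,
$$H(y\mid T)\ge\omega H(y\mid x_1)+(1-\omega)H(y\mid x_2).$$
The posterior log-odds of $x_2$ is therefore an ideal CFARnet, and every ideal CFARnet has $\omega=0$. Its error is at least $\epsilon/2$, which approaches $\frac12H_2(\delta)$. ∎
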